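\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathscr X}
\newcommand{\Z}{\mathscr Z}
\newcommand{\Y}{\mathscr Y}
\newcommand{\T}{\mathscr T}
\newcommand{\F}{\mathscr F}
\newcommand{\dd}{\mathrm d}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nrank}{\operatorname{nrank}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{State-Sized Messages for LTI Stabilization of Unstable Multichannel Systems with Private Channel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the number of scalar signals that agents must exchange to stabilize a linear multichannel plant of order $n$. Each agent designs a linear time-invariant controller without knowing the other agents' input and output matrices, and the design must work for all jointly stabilizable and detectable channels. The state matrix is public and has a positive eigenvalue, and its unstable eigenvalues have geometric multiplicity one. For one sensor and one actuator, a single signal suffices when the models are shared. With private models, $n-1$ signals are necessary and $n+1$ are sufficient. For $n\ge3$, communication from the sensor to the actuator alone never suffices. The lower bounds hold for controllers of arbitrary order, even if only one mode is unstable. In a general network, every cut must carry $n-1$ signals. It must carry $2n-6$ if the controller orders are bounded and there are two simple positive eigenvalues. Conversely, $2n+4n_b+1$ signals on each link of a spanning tree suffice, where $n_b$ is the number of unstable modes.
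\end{abstract}

\section{Introduction}
A multichannel system is a single plant operated by several agents, each of which reads one output and drives one input. The agents may pass signals to their neighbors while the plant runs. They may also have shown one another their sensor and actuator models when the controllers were designed. This paper asks how much of the first kind of information is needed when the second is withheld.

Without communication, stabilization by linear time-invariant (LTI) controllers is limited by fixed modes~\cite{wang,corfmat}. The communication needed to remove them is well understood when the complete model is known. In~\cite{liu}, the dimensions of the shared controller states are matched to the rank deficiencies at the fixed modes. In~\cite{park}, stabilizability is related to the min-cut capacity of an LTI network at the unstable eigenvalues. These counts are small. If each unstable eigenvalue has geometric multiplicity one, then one scalar in each direction on each link is enough, whatever the order $n$ of the plant.

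Schemes that keep more information local use much wider messages. Zhao, Yang, Chen, and Parisini~\cite{zhao} ask what the agents should communicate and which parameters they must disclose. Their agents keep inputs and feedback gains to themselves and exchange state estimates, so each link carries $2n$ scalars. The gains come from a joint synthesis that uses all channels. State estimates are also exchanged in~\cite{cao,kim}. Central synthesis is avoided in~\cite{kim,duan,duanprivate} through additional iterations that propagate or aggregate the channel matrices. Design with no exchange of models is studied in~\cite{langbort,farokhi}, where the subject is the cost of static state feedback. To our knowledge, no earlier result shows that the number of signals must grow with the number of stable modes.

This paper shows that it must, for LTI controllers that are designed locally and stabilize all jointly stabilizable and detectable channels. Suppose that the state matrix is public and has a positive eigenvalue, and that its unstable eigenvalues have geometric multiplicity one. First, for one sensor and one actuator, the least number of signals lies between $r-1$ and $r+1$. Here $r$ is the normal rank of the transfer matrix between the subspaces in which the two channels are publicly known to lie. Thus $r=1$ for disclosed models and $r=n$ for fully private ones. If $r\ge3$, the actuator must also transmit to the sensor. Second, every cut of a network must carry $n-1$ signals. The bound becomes $2n-6$ if the controller orders are bounded and there are two simple positive eigenvalues. Third, an explicit design of bounded order uses $2n+4n_b+1$ signals per link of a spanning tree, where $n_b$ counts the unstable modes. Under the hypotheses of the second bound, the $2n$ signals of estimate exchange are therefore the right number on a tree, up to $O(n_b)$.

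The lower bounds draw on two older ideas. One is that a near cancellation of an unstable pole forces high sensitivity, as in function-theoretic treatments of robust and simultaneous stabilization~\cite{khargonekar,blondel}. The other is the use of derivatives to count real-valued messages~\cite{abelson,luo}. Those counting arguments concern regular protocols that compute a prescribed function. Stabilization prescribes no function, and a design may be discontinuous and of unbounded order. We bridge this gap with a normal-family theorem and a Zariski closure. The constructions make private channels behave like a public reference plant, in the spirit of virtual actuators~\cite{lunze}.

Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:synthesis} constructs the controllers. Section~\ref{sec:example} gives an example in which the first bound is attained, and Section~\ref{sec:conclusion} concludes.

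\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Geometric Tools}
Write $\C_b=\{s\in\C:\operatorname{Re}s\ge0\}$ and $R(s)=(sI-A)^{-1}$. Eigenvalues of $A$ in $\C_b$ are called unstable. Their real spectral subspace is $\X_b$, and $n_b=\dim\X_b$. A rational matrix, proper or not, is \emph{stable} if it has no finite pole in $\C_b$. Its rank over $\R(s)$ is denoted by $\nrank$. The complexification of a real space $\T$ is $\T_\C$, with dual $\T_\C^*$.

We use standard facts about complex varieties~\cite{harris}. Rational maps do not increase dimension. A polynomial map from an irreducible variety with dense image in $\C^p$ is a submersion on a nonempty Zariski-open set of smooth points, and its image contains a nonempty Zariski-open set. The $p\times q$ matrices of rank at most one form a variety of dimension $p+q-1$. We also use the following extension of Montel's theorem.

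\begin{lemma}[\cite{dufresnoy,green}]\label{lem:normal}
Fix $2h-1$ hyperplanes in general position in the complex projective space $\mathbb P^{h-1}$. Every sequence of holomorphic maps from a disc to $\mathbb P^{h-1}$ that omit these hyperplanes has a subsequence converging locally uniformly to a holomorphic map into $\mathbb P^{h-1}$.
\end{lemma}

\subsection{Problem Formulation}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+\sum_{i=1}^NB_iu_i,\qquad y_i=C_ix,
\end{equation}
with $x\in\R^n$, $u_i\in\R^{m_i}$, $y_i\in\R^{p_i}$, $N\ge2$, and $m_i,p_i\ge1$.

\begin{assumption}\label{ass:graph}
The agents are the nodes of a connected undirected graph.
\end{assumption}

\begin{assumption}\label{ass:cyclic}
$A$ is not Hurwitz, and each of its unstable eigenvalues has geometric multiplicity one.
\end{assumption}

Both assumptions hold throughout. For an unstable eigenvalue $\lambda$, let $w_\lambda$ and $v_\lambda$ be a left and a right eigenvector.

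Agent $i$ sends $k_{ij}$ scalar signals to each neighbor $j$. Its controller is a finite-dimensional LTI system that maps $y_i$ and the received signals to $u_i$ and the sent signals. Direct feedthrough is allowed if it creates no algebraic loop.

A \emph{local design} assigns a controller to agent $i$ as a function of $(B_i,C_i)$ and the public data. The public data are $A$, the graph, and all signal dimensions. The functions may differ between agents and need not be continuous or measurable. The controller order may depend on $(B_i,C_i)$. If it has a finite supremum, the design has \emph{bounded order}. A design \emph{stabilizes} a tuple of channels if the closed-loop state matrix is Hurwitz. It is \emph{universal} if it stabilizes every tuple for which \eqref{eq:plant} is jointly stabilizable and jointly detectable. The problem is to determine how small the numbers $k_{ij}$ can be.

The basic case is the \emph{sensor--actuator problem}
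\begin{equation}\label{eq:pair}
\dot x=Ax+bu,\qquad y=cx,
\end{equation}
in which agent 1 knows $b$ and applies the scalar $u$, while agent 2 knows $c$ and measures the scalar $y$. To allow partial disclosure, let it be public that $b\in\Z=\operatorname{Im}Z$ and that $c$ lies in the row space $\Y$ of a matrix $Y$. The subspace $\Z$ plays the role of an actuation subspace in~\cite{zhao}. Call $b\in\Z$ \emph{admissible} if $(A,b)$ is stabilizable, and $c\in\Y$ admissible if $(c,A)$ is detectable. We assume that both kinds exist. They are then dense in $\Z$ and $\Y$, by the Hautus test. Set
\[
r=\nrank YR(s)Z .
\]
For two agents we write $k_1=k_{12}$, $k_2=k_{21}$, and $k=k_1+k_2$.

\section{Lower Bounds on Communication}\label{sec:lower}
\subsection{Sensitivity to the Remote Channel}\label{sec:setup}
Consider two agents with scalar channels $(b_1,c_1)$ and $(b_2,c_2)$. Put $B=[b_1\ b_2]$, $C=\col(c_1,c_2)$, and $P=CRB$. Fix a local design, and let $(b_2,c_2)$ range over a nonempty open subset $\mathcal O$ of a real linear space $\T\ne0$. A \emph{design point} is a vector $\vartheta$ listing such a pair $(b_2,c_2)$ and the state-space matrices of the controller assigned to it.

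We first replace the design of agent 2 by an algebraic object. A countable union of proper algebraic subsets of $\T$ has measure zero. Hence, for some $d$, the channels that receive a controller of order $d$ are Zariski dense in $\T_\C$. The Zariski closure of their design points has an irreducible component $\mathcal V$ with dense projection to $\T_\C$. The design points in $\mathcal V$ are Zariski dense in $\mathcal V$.

Now take any channel and any controller for agent 1. Add noise to $(y_1,y_2)$, and let $Q(s,\vartheta)$ be the closed-loop transfer matrix from this noise to $(u_1,u_2)$. The Laplace-transformed closed loop is a square linear system in all states and signals. Let $\chi(s,\vartheta)$ be its determinant. At a design point, $\chi$ is the closed-loop characteristic polynomial, with a suitable ordering of the equations. By Cramer's rule, $\chi$ and the entries of $E=\chi Q$ are polynomials in $(s,\vartheta)$.

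The vector $\vartheta$ enters affinely, and in at most $n+d+k_2+2$ equations. Let $\F$ be the space of polynomial functions on $\mathcal V$ of at most this degree, and let $h=\dim\F$. Then
\[
\chi(s,\cdot)\in\F,\qquad E_{ij}(s,\cdot)\in\F\qquad\text{for all }s .
\]
The space $\F$ does not depend on the channel or on the controller order of agent 1.

\begin{lemma}\label{lem:sample}
There are a set $\mathcal S\subset\mathcal V$ of $2h-1$ design points and a constant $M$ with the following properties.
\begin{enumerate}
\item[(i)] The evaluations at any $h$ points of $\mathcal S$ are linearly independent on $\F$. In particular, $\|f\|=\max_{\mathcal S}|f|$ is a norm.
\item[(ii)] Each $\vartheta\in\mathcal S$ is a smooth point of $\mathcal V$, and a subspace of its tangent space projects isomorphically onto $\T_\C$. Fix such a subspace, and denote the differential along it by $\dd f(\vartheta)\in\T_\C^*$.
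\item[(iii)] For any nonzero $f_1,f_2\in\F$, some $\vartheta\in\mathcal S$ satisfies
\begin{equation}\label{eq:good}
\|f_l\|+\|\dd f_l(\vartheta)\|\le M|f_l(\vartheta)|,\qquad l=1,2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Property (ii) holds on a nonempty Zariski-open subset of $\mathcal V$. Choose design points in this subset one at a time. For each set of at most $h-1$ points already chosen, take a nonzero $f\in\F$ that vanishes on it. Since $\mathcal V$ is irreducible, the product of these finitely many functions is nonzero. Choose the next point where the product does not vanish. This gives (i).

By (i) and the equivalence of norms, there is $M$ such that
\[
\|f\|+\max_{\mathcal S}\|\dd f\|\le M\max_{\mathcal S'}|f|
\]
for every $f\in\F$ and every $h$-point subset $\mathcal S'\subset\mathcal S$. Each inequality in \eqref{eq:good} therefore fails at no more than $h-1$ points. Since $2(h-1)<2h-1$, (iii) follows.
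\end{proof}

Let $\Phi(s,\vartheta)$ be the transfer matrix of agent 2 with its own loop through $P_{22}$ closed. Its inputs are $y_2-P_{22}u_2$ and the $k_1$ received signals. Its outputs are $u_2$ and the $k_2$ sent signals. Thus $\Phi$ has size $(k_2+1)\times(k_1+1)$ and does not depend on agent 1. Since $P_{22}$ is strictly proper, $\Phi$ and $\dd\Phi$ are well-defined rational functions of $s$ at each point of $\mathcal S$.

\begin{lemma}\label{lem:identities}
Let the closed loop be stable at $\vartheta\in\mathcal S$.
\begin{enumerate}
\item[(i)] For all $i,j$ and all but finitely many $s$, there are a row $\ell$ and a column $\sigma$ such that
\begin{equation}\label{eq:sens}
\dd Q_{ij}=\ell\,\dd\Phi\,\sigma+Q_{i1}Q_{2j}\,\dd P_{12}+Q_{i2}Q_{1j}\,\dd P_{21}.
\end{equation}
\item[(ii)] Let $\lambda$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda>0$. On every sufficiently small circle centered at $\lambda$,
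\begin{equation}\label{eq:contour}
\frac1{2\pi\mathrm i}\oint\frac{w_\lambda BQCR}{s-\lambda}\,ds=-w_\lambda .
\end{equation}
If $\lambda$ is simple and $w_\lambda v_\lambda=1$, then
\begin{equation}\label{eq:interp}
w_\lambda B\,\partial_sQ(\lambda,\vartheta)\,Cv_\lambda=-1 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf K=\diag(K_1,\Phi)$, where $K_1$ is the transfer matrix of agent 1. Let $\mathbf P$ map the outputs of $\mathbf K$ back to its inputs. It consists of the constant wiring and the entries $P_{11},P_{12},P_{21}$. Then $Q$ is a submatrix of $\mathbf Q=(I-\mathbf K\mathbf P)^{-1}\mathbf K$, and
\[
\dd\mathbf Q=(I-\mathbf K\mathbf P)^{-1}\dd\mathbf K\,(I-\mathbf P\mathbf K)^{-1}+\mathbf Q\,\dd\mathbf P\,\mathbf Q .
\]
Since $\dd K_1=0$ and $\dd P_{11}=0$, this gives \eqref{eq:sens}.

The closed-loop transfer matrix from a disturbance added to $\dot x$ to the state $x$ is $R+RBQCR$. It is holomorphic on $\C_b$. Multiply it by $w_\lambda$, use $w_\lambda R=w_\lambda/(s-\lambda)$, and integrate. This gives \eqref{eq:contour} on any circle about $\lambda$ in the open right half-plane that meets no eigenvalue of $A$. Multiplying \eqref{eq:contour} by $v_\lambda$ gives \eqref{eq:interp}.
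\end{proof}

The first term in \eqref{eq:sens} depends on agent 1 only through the rank-one matrix $\sigma\ell$. This is the source of the signal counts below.

\subsection{One Sensor and One Actuator}
Let $\lambda$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda>0$. Let $Z_\lambda$ be a basis matrix of $\Z_\lambda=\{b\in\Z:w_\lambda b=0\}$, and put
\[
r_\lambda=\nrank YR(s)Z_\lambda .
\]
Then $r_\lambda\ge r-1$ if $\lambda$ is real, and $r_\lambda\ge r-2$ otherwise.

\begin{theorem}\label{thm:pair}
Let $\lambda$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda>0$. Suppose that a local design stabilizes \eqref{eq:pair} for every admissible $b\in\Z$ and every $c$ in a nonempty open subset of $\Y$. Then
\[
k_2\ge1,\qquad k_1+k_2\ge r_\lambda .
\]
If $r_\lambda\ge2$, then also $k_1\ge1$.
\end{theorem}
\begin{proof}
If $k_2=0$, there is no feedback around the unstable plant. Hence $k_2\ge1$. Apply Section~\ref{sec:setup} with $c_1=0$, $b_2=0$, and $\T=\Y$. Write $Q,E,P$ for the scalars $Q_{12},E_{12},P_{21}$. There is no input $u_2$, so the first row of $\Phi$ is zero. Equation \eqref{eq:sens} becomes
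\begin{equation}\label{eq:sens1}
\dd Q=\ell\,\dd\Phi\,\sigma+Q^2\,\dd P .
\end{equation}
Let $\mathcal J\subset\C\times\T_\C^*$ be the Zariski closure of the points
\[
\bigl(s,\ \ell\,\dd\Phi(s,\vartheta)\,\sigma\bigr),\qquad\vartheta\in\mathcal S,
\]
with $s,\ell,\sigma$ arbitrary wherever the expression is defined. For each $\vartheta$, these points are parameterized by $s$ and a $(k_1+1)\times k_2$ matrix of rank at most one. Hence
\begin{equation}\label{eq:dimJ}
\dim\mathcal J\le k+1 .
\end{equation}

\emph{Step 1: frequencies of high sensitivity.}
Fix $b\in\Z_\lambda$ and admissible vectors $b^\nu\to b$. A superscript $\nu$ refers to $b^\nu$ and the controller assigned to it. By stability, $\chi^\nu(s,\vartheta)\ne0$ for $\operatorname{Re}s>0$ and $\vartheta\in\mathcal S$. By Lemma~\ref{lem:sample}(i), the holomorphic curves $s\mapsto[\chi^\nu(s,\cdot)]$ in the projective space of $\F$ therefore omit $2h-1$ fixed hyperplanes in general position.

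By Lemma~\ref{lem:normal}, a subsequence converges uniformly near $\lambda$. Its limit at $\lambda$ is represented by a function that is nonzero at some $\vartheta_0\in\mathcal S$. Thus there are a disc $\Omega$ about $\lambda$ and a constant $M_0$ such that, for large $\nu$,
\begin{equation}\label{eq:harnack}
\|\chi^\nu(s,\cdot)\|\le M_0|\chi^\nu(s,\vartheta_0)|,\qquad s\in\Omega .
\end{equation}
Shrink $\Omega$ so that it lies in the open right half-plane and so that $\Omega\setminus\{\lambda\}$ contains no eigenvalue of $A$ or of the controller in $\vartheta_0$.

Take any circle in $\Omega$ centered at $\lambda$. The integrand in \eqref{eq:contour} is $(w_\lambda b^\nu)Q^\nu cR/(s-\lambda)$, and $w_\lambda b^\nu\to0$. Hence there are points $s_\nu$ on the circle with $|Q^\nu(s_\nu,\vartheta_0)|\to\infty$. Moving them slightly along the circle, we may assume that \eqref{eq:sens1} holds at $s_\nu$ for all $\vartheta\in\mathcal S$. Along a subsequence, $s_\nu$ tends to a point $s$ of the circle. By \eqref{eq:harnack},
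\begin{equation}\label{eq:ratio}
\|E^\nu(s_\nu,\cdot)\|\big/\|\chi^\nu(s_\nu,\cdot)\|\to\infty .
\end{equation}

\emph{Step 2: passage to differentials.}
Apply Lemma~\ref{lem:sample}(iii) to the two functions in \eqref{eq:ratio}, and let $\vartheta_\nu\in\mathcal S$ be the resulting point. At $(s_\nu,\vartheta_\nu)$,
\[
|Q^\nu|\ge\frac{\|E^\nu\|}{M\|\chi^\nu\|}\to\infty,\qquad
\Bigl\|\frac{\dd Q^\nu}{Q^\nu}\Bigr\|\le2M .
\]
Divide \eqref{eq:sens1} by $(Q^\nu)^2$ and absorb the scalar factor into $\ell$. The left side tends to zero, so the distance from $(s_\nu,\dd P^\nu)$ to $\mathcal J$ tends to zero. Here $\dd P^\nu=\dd c\,R(s_\nu)b^\nu$ is the functional $c\mapsto cR(s_\nu)b^\nu$ on $\Y_\C$. Since $\mathcal J$ is closed,
\begin{equation}\label{eq:inJ}
\bigl(s,\ \dd c\,R(s)b\bigr)\in\mathcal J .
\end{equation}

\emph{Step 3: dimension count.}
For each $b\in\Z_\lambda$, relation \eqref{eq:inJ} holds at a point of every small circle, and hence at infinitely many $s$. Evaluate a polynomial that vanishes on $\mathcal J$ at the point in \eqref{eq:inJ}. The result is rational in $s$ and polynomial in $b$. It therefore vanishes for every $s$ outside the spectrum of $A$ and every $b\in(\Z_\lambda)_\C$. The points \eqref{eq:inJ} obtained in this way form a set of dimension $1+r_\lambda$. By \eqref{eq:dimJ}, $k\ge r_\lambda$.

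\emph{Step 4: one-way communication.}
Suppose that $k_1=0$ and $r_\lambda\ge2$. The two controllers are then in cascade. Let $a,a_1,a_2$ be the characteristic polynomials of the plant and the two controllers, and let $K$ be the transfer function of the cascade. From $\chi=aa_1a_2(1-PK)$ and $Q=K/(1-PK)$,
\[
\chi+PE=a(s)\,a_1(s)\,a_2(s,\vartheta).
\]
Take $b$, $s_\nu$, and $s$ from Step 1, and divide this identity by $\|E^\nu(s_\nu,\cdot)\|$. By \eqref{eq:ratio}, a subsequence yields
\[
cR(s)b\;\hat E(\vartheta)=\kappa\,a_2(s,\vartheta)\quad\text{on }\mathcal V,
\]
where $\hat E\in\F$ has norm one and $\kappa\in\C$. The scalar factors on the right converge because $a_2(s,\vartheta_0)\ne0$. If $YR(s)b\ne0$, irreducibility gives $\kappa\ne0$. In that case $a_2(s,\vartheta)=0$ at every $\vartheta\in\mathcal V$ with $cR(s)b=0$.

The projection of $\{(s,\vartheta)\in\C\times\mathcal V:a_2(s,\vartheta)\ne0\}$ to the coordinates $(s,c)$ is dense. It thus contains $\{F\ne0\}$ for some nonzero polynomial $F(s,c)$. After multiplying $F$ by a linear form in $c$, we have $F(s,0)=0$. For the pairs $(s,b)$ from Step 1, it follows that
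\[
F\bigl(s,\ (c''Rb)c'-(c'Rb)c''\bigr)=0\quad\text{for all }c',c''\in\Y_\C .
\]
As in Step 3, this extends to all $s$ outside the spectrum of $A$ and all $b\in(\Z_\lambda)_\C$. Since $r_\lambda\ge2$, for generic $s$ and any $c'$ we can choose $b$ and $c''$ with $c'Rb=0$ and $c''Rb=1$. Then $F(s,c')=0$. Hence $F=0$, a contradiction.
\end{proof}

\subsection{General Networks}
A \emph{cut} divides the agents into two nonempty groups. Its \emph{load} is the number of scalar signals that cross it, with both directions counted.

\begin{theorem}\label{thm:cut}
Consider a universal local design for \eqref{eq:plant}, and let $k$ be the load of any cut.
\begin{enumerate}
\item[(i)] If $A$ has a positive eigenvalue, then $k\ge n-1$. If it has a nonreal eigenvalue with positive real part, then $k\ge n-2$.
\item[(ii)] If $A$ has two distinct simple positive eigenvalues and the design has bounded order, then $k\ge2n-6$.
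\end{enumerate}
\end{theorem}
\begin{proof}
Select one agent on each side. Keep one input column and one output row for each of them, and set all other channel entries to zero. The controllers on each side combine into one LTI controller that depends only on the selected channel of that side. This gives a local design for two agents with $k_1+k_2=k$. Part (i) follows from Theorem~\ref{thm:pair} with $Y=Z=I$.

For (ii), let $\lambda_1,\lambda_2$ be the two eigenvalues. Choose real eigenvectors $w_i,v_i$ with $w_iv_i=1$, and note that $w_1v_2=w_2v_1=0$. Apply Section~\ref{sec:setup} with
\[
\T=\{(b_2,c_2):w_1b_2=0,\ c_2v_2=0\}.
\]
Let $\mathcal O$ consist of the pairs that control every unstable eigenvalue except $\lambda_1$ and observe every one except $\lambda_2$. This set is open and nonempty by Assumption~\ref{ass:cyclic}.

Fix real $b_1,c_1$ with $w_ib_1=0$ and $c_1v_i=0$ for $i=1,2$. Give agent 1 the channels
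\[
b_1^\nu=b_1+v_1/\nu,\qquad c_1^\nu=c_1+w_2/\nu .
\]
With any pair in $\mathcal O$, the plant is jointly stabilizable and detectable. The closed loop is therefore stable on $\mathcal S$. Adding $\epsilon y_1$ to $u_1$ adds $\epsilon$ to $Q_{11}(\infty,\vartheta)$. As $\mathcal S$ is finite, a small such change for each $\nu$ preserves stability on $\mathcal S$ and ensures that $Q_{11}^\nu(\cdot,\vartheta)\not\equiv0$ there. Make this change. By \eqref{eq:interp}, at every point of $\mathcal S$,
\begin{equation}\label{eq:two}
\partial_sQ_{12}^\nu(\lambda_1)=-\frac{\nu}{c_2v_1},\qquad
\partial_sQ_{21}^\nu(\lambda_2)=-\frac{\nu}{w_2b_2}.
\end{equation}

Write either of these transfer functions as a quotient with denominator $\chi^\nu(s,\vartheta)/\chi^\nu(1,\vartheta)$. Both degrees are bounded, because the design has bounded order. The denominator is a product of factors $1-(s-1)/(z-1)$ with $\operatorname{Re}z<0$. Along a subsequence, it converges to a polynomial that equals one at $s=1$. By Hurwitz's theorem, this polynomial has no zero in the open right half-plane. By \eqref{eq:two}, the coefficient norms of the numerators must tend to infinity. After normalization, a subsequence of the numerators converges to a nonzero polynomial. Consequently, along one subsequence,
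\begin{equation}\label{eq:both}
|Q_{12}^\nu(s,\vartheta)|\to\infty,\qquad|Q_{21}^\nu(s,\vartheta)|\to\infty
\end{equation}
for all $\vartheta\in\mathcal S$ and all but finitely many $s$ with $\operatorname{Re}s>0$.

Fix such an $s$. After excluding a countable set, we may assume that \eqref{eq:sens} holds and $Q_{11}^\nu(s,\vartheta)\ne0$ for all $\nu$ and all $\vartheta\in\mathcal S$. Lemma~\ref{lem:sample}(iii), applied to $\chi^\nu$ and $E_{11}^\nu$, gives $\vartheta_\nu\in\mathcal S$ at which $\|\dd Q_{11}^\nu/Q_{11}^\nu\|\le2M$. Divide \eqref{eq:sens} for $i=j=1$ by $Q_{11}^\nu$, and split $\dd=(\dd_b,\dd_c)$ according to the two factors of $\T$. With $\ell$ rescaled, we obtain at $\vartheta_\nu$
\begin{align*}
\ell\,\dd_b\Phi\,\sigma&=Q_{21}^\nu\;c_1^\nu R\,\dd b_2+O(1),\\
\ell\,\dd_c\Phi\,\sigma&=Q_{12}^\nu\;\dd c_2\,Rb_1^\nu+O(1).
\end{align*}

Let $\mathcal J'$ be the Zariski closure of all points
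\[
\bigl(s,\ t\,\ell\,\dd_b\Phi(s,\vartheta)\,\sigma,\ \ell\,\dd_c\Phi(s,\vartheta)\,\sigma\bigr),
\]
where $t\in\C$ and $\vartheta\in\mathcal S$. The matrix $\sigma\ell$ now ranges over a variety of dimension $k+1$, so $\dim\mathcal J'\le k+3$. Divide the two relations above by $Q_{21}^\nu$ and $Q_{12}^\nu$, respectively. By \eqref{eq:both},
\[
\bigl(s,\ c_1R\,\dd b_2,\ \dd c_2\,Rb_1\bigr)\in\mathcal J' .
\]
As in Step 3 of Theorem~\ref{thm:pair}, this extends to all $s$ outside the spectrum of $A$ and to complex $b_1,c_1$. Each of these vectors ranges over a space of dimension $n-2$.

If $\dd c_2\,Rb_1=0$, then $Rb_1$ is a multiple of $v_2$. Since $w_2Rb_1=0$, it follows that $b_1=0$. In the same way, $c_1R\,\dd b_2=0$ implies $c_1=0$. Hence $1+2(n-2)\le k+3$, which proves (ii).
\end{proof}

\begin{remark}\label{rem:scope}
The bounds concern LTI controllers, since a time-varying controller can multiplex several signals on one wire. The proofs use plants arbitrarily close to losing stabilizability, so they do not cover families with a public lower bound on that distance. The word ``private'' refers only to the information used in the design. No claim is made that the transmitted signals conceal the models.
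\end{remark}

\section{Controller Synthesis}\label{sec:synthesis}
The agents will first arrange an open-loop transfer function that does not depend on their channels. One fixed controller then closes the loop.

\subsection{Reduction to a Reference Plant}
Fix a public column $b^0$ and a public row $c^0$ such that $(A,b^0)$ is stabilizable and $(c^0,A)$ is detectable. They exist by Assumption~\ref{ass:cyclic}. Put $P^0=c^0Rb^0$.

A \emph{matching diagram} for a family of channels is an acyclic block diagram of fixed shape with the following properties:
\begin{itemize}
\item It contains the plant once.
\item Every other block belongs to one agent and is determined by that agent's channel. It is a stable rational matrix, possibly improper, whose numerator and denominator degrees are bounded over the family.
\item Its scalar input $q$ and scalar output $e$ belong to the same agent, and $e=P^0q$ for every member of the family.
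\end{itemize}

\begin{lemma}\label{lem:match}
A matching diagram yields a local design of bounded order that stabilizes the whole family and uses the same number of signals on each link.
\end{lemma}
\begin{proof}
Since the diagram is acyclic, its signals can be given integer levels as follows. The input $q$ has level zero, all plant inputs and outputs share one level, and the level increases strictly across every other block. Let $m$ be the level of $e$. Take $g(s)=(s+1)^{-\tau}$, with $\tau$ so large that $g$ times any local block is strictly proper. Multiply each local block from level $l$ to level $l'$ by $g^{l'-l}$, and realize it minimally. The transfer function from $q$ to $e$ becomes $g^mP^0$.

The resulting state matrix is block triangular. Its diagonal consists of $A$ and Hurwitz blocks, so it has exactly $n_b$ eigenvalues in $\C_b$. The function $g^mP^0$ also has $n_b$ poles there, counted with multiplicity. Hence every uncontrollable or unobservable mode is stable. Any fixed controller that stabilizes a minimal realization of $g^mP^0$ therefore stabilizes the entire system. Place it at the agent that holds $q$ and $e$.
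\end{proof}

\begin{remark}\label{rem:shared}
If the models are shared, choose constant columns $\alpha_i$ and rows $\gamma_i$, and set $b^0=\sum_iB_i\alpha_i$ and $c^0=\sum_i\gamma_iC_i$. For jointly stabilizable and detectable channels, a generic choice passes the Hautus tests. Send $q$ down a spanning tree, apply $u_i=\alpha_iq$, and sum $\gamma_iy_i$ toward the root. By Lemma~\ref{lem:match}, one signal in each direction suffices. For \eqref{eq:pair}, sending $y$ to the actuator is enough.
\end{remark}

\subsection{One Sensor and One Actuator}
\begin{theorem}\label{thm:pairup}
A local design of bounded order stabilizes \eqref{eq:pair} for all admissible $b\in\Z$ and $c\in\Y$ if $(k_1,k_2)=(r,1)$. The same holds whenever $k_1,k_2\ge1$ and $k_1+k_2\ge r+2$.
\end{theorem}
\begin{proof}
Choose admissible $b^0\in\Z$ and $c^0\in\Y$. The reachable subspace of $(A,b)$ contains $\X_b$. Hence there is a polynomial $\alpha$ of degree less than $n$ such that $\alpha(A)b-b^0$ lies in the stable spectral subspace of $A$. Since $R(s)(\alpha(s)I-\alpha(A))$ is polynomial, $R(b\alpha-b^0)$ is stable. Dually, the sensor can choose a polynomial $\gamma$ of degree less than $n$ such that $(\gamma c-c^0)R$ is stable.

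By the Smith form, the column space of $YRZ$ over $\R(s)$ has a polynomial basis matrix $G$ with $r$ columns and a polynomial left inverse $G^-$. Both are public. Write $c=\hat cY$, and define
\begin{gather*}
\psi=G^-YR(b\alpha-b^0),\\
\phi=\gamma\hat cG,\qquad\phi_0=(\gamma c-c^0)Rb^0 .
\end{gather*}
These are stable. The actuator knows $\alpha$ and $\psi$, and the sensor knows $\gamma$, $\phi$, and $\phi_0$. Since $\phi\psi=\gamma cR(b\alpha-b^0)$,
\begin{equation}\label{eq:match}
\gamma\,cRb\,\alpha-\phi\psi-\phi_0=P^0 .
\end{equation}

The sensor sends $q$. The actuator applies $u=\alpha q$ and returns the $r$ signals $\psi q$. The sensor forms $e=\gamma y-\phi(\psi q)-\phi_0q$. By \eqref{eq:match}, this is a matching diagram with $(k_1,k_2)=(r,1)$.

For $0\le j<r$, the term $\phi\psi q$ can be formed differently. The actuator returns $\psi_lq$ only for $l\le j$. The sensor also sends $\phi_lq$ for $l>j$, and the actuator returns the single sum $\sum_{l>j}\psi_l(\phi_lq)$. This gives $(k_1,k_2)=(j+1,r-j+1)$. Unused signals can be set to zero, so Lemma~\ref{lem:match} proves both claims.
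\end{proof}

\subsection{General Networks}
\begin{theorem}\label{thm:netup}
For any spanning tree, there is a universal local design of bounded order that uses only the tree links. Each link carries at most $2n+4n_b+1$ signals, with both directions counted.
\end{theorem}
\begin{proof}
Choose $b^0\in\X_b$. Let $\Pi_i$ be the spectral projector of $A$ for the unstable eigenvalues $\lambda$ with $w_\lambda B_i\ne0$. Let $\tilde\Pi_i$ be the one for those with $C_iv_\lambda\ne0$. All these projectors are real and commute. By joint stabilizability and detectability,
\begin{equation}\label{eq:cover}
\prod_i(I-\Pi_i)=\prod_i(I-\tilde\Pi_i)=0\quad\text{on }\X_b .
\end{equation}

By Assumption~\ref{ass:cyclic} and the Hautus test, $\operatorname{Im}\Pi_i$ lies in the reachable subspace of $(A,B_i)$. Write $\Pi_i=\sum_{l<n}A^lB_iU_{il}$, and put $U_i(s)=\sum_{l<n}s^lU_{il}$. Each $A^l-s^lI$ is divisible by $sI-A$. This and the dual argument give polynomial matrices of degree less than $n$, computable by agent $i$, with
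\begin{align*}
(sI-A)X_i+B_iU_i&=\Pi_i,\\
\tilde X_i(sI-A)+\tilde U_iC_i&=\tilde\Pi_i .
\end{align*}

Number the agents in the order in which a depth-first tour from the root first visits them. The root holds $q$. Along the tour, pass the $\X_b$-valued signals
\[
t_1=b^0q,\qquad t_{i+1}=(I-\Pi_i)t_i ,
\]
and let agent $i$ apply $u_i=U_it_i$. Accumulate $\xi=\sum_iX_it_i$ toward the root, and send $\xi$ and $q$ down the tree. By \eqref{eq:cover}, $t_{N+1}=0$, so $\sum_i\Pi_it_i=b^0q$. Therefore
\[
\eta:=x+\xi=R\sum_i\bigl(B_iU_i+(sI-A)X_i\bigr)t_i=Rb^0q .
\]
In particular, $\eta$ takes values in $\X_b$. Agent $i$ can form
\[
\tilde X_ib^0q+\tilde U_i(y_i+C_i\xi)=\tilde\Pi_i\eta .
\]
Along a second tour, pass the $\X_b$-components of
\[
\zeta_0=0,\qquad\zeta_i=(I-\tilde\Pi_i)\zeta_{i-1}+\tilde\Pi_i\eta ,
\]
and return $\zeta_N$ to the root. Since $\eta-\zeta_i=(I-\tilde\Pi_i)(\eta-\zeta_{i-1})$, relation \eqref{eq:cover} gives $\zeta_N=\eta$. The root sets $e=c^0\zeta_N=P^0q$.

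This is a matching diagram. Each tour crosses a link at most once in each direction, so the two tours use at most $4n_b$ signals on it. The partial sums and the total $\xi$ use $2n$, and $q$ uses one. Lemma~\ref{lem:match} completes the proof.
\end{proof}

\section{Illustrative Example}\label{sec:example}
Consider \eqref{eq:pair} with $n\ge2$, $Y=Z=I$, and
\[
A=\diag(1,-2,-3,\ldots,-n).
\]
Write $b=\col(\beta_1,\ldots,\beta_n)$ and $c=[\delta_1\ \cdots\ \delta_n]$. The channels are admissible exactly when $\beta_1\ne0$ and $\delta_1\ne0$. With shared models, one signal suffices. With private models, Theorem~\ref{thm:pair} requires $n-1$.

Let the actuator run
\[
u=z/\beta_1,\qquad\dot\xi_l=-l\xi_l+\beta_lu,\quad l=2,\ldots,n,
\]
and send $\xi_2,\ldots,\xi_n$. These are estimates of the stable states, since $x_l-\xi_l$ decays as $e^{-lt}$. Let the sensor run
\[
\dot z=-3z-\frac4{\delta_1}\Bigl(y-\sum_{l\ge2}\delta_l\xi_l\Bigr)
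\]
and send $z$. The closed loop is block triangular, and its $(x_1,z)$ block has characteristic polynomial $(s+1)^2$. Thus $n$ signals serve all admissible channels.

Suppose next that $c$ is publicly known to lie in the open set where $\delta_2\ne0$ and $\delta_1/\delta_2>3/4$. The actuator now sends only $\xi_3,\ldots,\xi_n$. The sensor returns
\[
\mu=\frac1{\delta_2}\Bigl(y-\sum_{l\ge3}\delta_l\xi_l\Bigr),
\]
and the actuator itself runs $\dot z=-3z-4(\mu-\xi_2)$. The $(x_1,z)$ block has characteristic polynomial
\[
s^2+2s+4\delta_1/\delta_2-3,
\]
which is Hurwitz. This design uses $n-1$ signals, and Theorem~\ref{thm:pair} still applies. The minimum for this family is therefore exactly $n-1$. It remains $n-1$ when $c$ is confined to an arbitrarily small ball in the open set, and it drops to one when $c$ is disclosed.

\section{Conclusions}\label{sec:conclusion}
This paper related the disclosure of channel models to the number of signals that LTI controllers must exchange. Under Assumptions~\ref{ass:graph} and~\ref{ass:cyclic}, and with a positive open-loop eigenvalue, a universal local design needs a number of signals proportional to the full plant order. For one sensor and one actuator, that number lies between $r-1$ and $r+1$. For bounded-order designs on a tree, with two simple positive eigenvalues, it lies between $2n-6$ and $2n+4n_b+1$ per link. Three questions remain open: the exact additive constants, whether the two-sided bound survives unbounded controller orders, and how many signals are needed when a stabilizability margin is public.

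\end{document}
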